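\documentclass{amsart}

\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{paralist}
\usepackage{hyperref}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\ext}{\mathrm{ext}}
\newcommand{\ur}{\mathrm{ur}}
\newcommand{\adv}{\mathrm{adv}}
\newcommand{\tr}{\mathrm{tr}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\width}{width}

\begin{document}

\title[Phase locking at a priority place]{Phase locking and throughput of timed Petri nets with one priority place}
\author{Claude}
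\date{Autonomous unpublished manuscript}

\begin{abstract}
The throughput of a timed Petri net with priorities can differ from that of its stationary solutions. This has been observed under arithmetic relations between the holding times, and we ask whether generic holding times remove the discrepancy. We consider a pool of operators shared between a priority task and a background task. We show that the answer is negative when background work is always available, priority requests return through an acyclic routing subnet, and the operators start at finitely many prescribed instants. For an open set of deterministic holding times of full Lebesgue measure, the operators synchronize. Whenever they are numerous enough to meet the stationary priority demand, the priority throughput then falls short of its stationary value, by at least a factor independent of the marking. In an explicit range of parameters, we compute the throughput exactly and show that the loss survives the passage to distributions with small supports. In the other direction, we prove that the throughputs are the stationary ones if the two service times do not lie in a common lattice and the distribution of the return times is wide enough. This applies to a known model of emergency call center with deterministic holding times, provided that two ratios of these times are irrational.
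\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Context}
The long-run performance of a timed Petri net is usually evaluated from its stationary solutions. Without priorities, this is justified by a monotonicity property of the fluid dynamics~\cite{CGQ95}, and the throughput can be computed in this way whether the holding times are rational or not~\cite{ABG21}. Priority rules destroy monotonicity. Stationary solutions can still be characterized~\cite{ABG15}, and they exist under general spectral conditions~\cite{ACG24}, but a trajectory need not have their throughput.

Allamigeon, B\oe{}uf and Gaubert met this phenomenon in simulations of an emergency call center~\cite{ABG15}. In~\cite{ABG17}, they describe it as a pathology that occurs under certain arithmetic relations between the delays. They introduce there a continuous dynamics, which amounts to making every holding time exponentially distributed. They prove that it has the same stationary solutions as the discrete dynamics, in which holding times are deterministic, and they find numerically that the pathology disappears.

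Passing from deterministic to exponential holding times has three effects at once. It breaks the arithmetic relations, it smooths the flows, and it makes the supports of the distributions unbounded. \emph{Which of them removes the pathology?} Renewal theory suggests that the first is enough. If so, the stationary solutions would give the throughput of a net with many tokens for almost all deterministic holding times, and no change of model would be needed.

\subsection*{Contributions}
We study this question for nets with one priority place, which holds a pool of operators, and whose other places only delay and route tokens. One system of convolution equations covers the discrete dynamics, the continuous dynamics, and general distributions (Section~\ref{sec:model}). The net is called \emph{saturated} if non-priority work is always available.

Our main result is that the pathology can be generic (Theorem~\ref{th:generic}). Take a saturated net with deterministic holding times, in which the $M$ priority requests return along finitely many routes, with mean return time $g$. Let the operators start at finitely many prescribed instants, for instance all at time $0$. For an open set of holding times of full measure, the priority throughput is at most $M/(g+\eta)$, where $\eta>0$ depends neither on $M$ nor on the number of operators. With enough operators, the stationary value is $M/g$. The proof shows that the priority rule prevents any operator from performing many more priority tasks than another, which keeps all the operators in phase (Section~\ref{sec:locking}).

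Smoothing is not sufficient either. In an explicit range of parameters, we compute the throughput of the saturated net for all distributions with small enough supports. It can be an arbitrarily small fraction of the stationary value (Theorem~\ref{th:robust}).

We then prove that a wide support does remove the pathology, provided that the two service times do not lie in a common lattice (Theorem~\ref{th:wide}). In a saturated net whose non-priority tasks last $b$, it suffices that the support of the return time contain an interval longer than $b$, and the constant $b$ is optimal.

The call center of~\cite{ABG15,ABG17} falls on this side, because its first level contains two circuits, and hence infinitely many routes. Its discrete dynamics has the stationary throughputs as soon as two explicit ratios are irrational (Section~\ref{sec:center}). The arithmetic explanation is therefore correct for that net, although it fails for the simplest nets of the same class.

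\subsection*{Related work}
The closest works are~\cite{ABG15,ABG17}, where the comparison between trajectories and stationary solutions of the call center is numerical. A Markovian variant of the call center is analyzed in~\cite{BR17}. For many-server queues with non-preemptive priorities, Atar, Kang, Kaspi and Ramanan~\cite{AKKR21} study the convergence of the fluid model, with external arrivals and one service distribution common to all classes. Here, service times depend on the class, may have atoms, and the arrivals are fed back from the services.

Persistent oscillations are known in other queueing models. Liu and Whitt~\cite{LW11} obtain periodic fluid limits in a many-server queue with a single deterministic service time, which is a lattice situation. Whitt~\cite{Whitt93} shows that batches build up in a deterministic multiclass network, and Rybko, Shlosman and Vladimirov~\cite{RSV07} construct synchronized states in large closed networks of single-server priority queues. Locking for almost all parameters is also familiar for discontinuous circle maps~\cite{Keener80}, although our proof does not go through such a map. We know of no earlier result giving a loss of throughput, uniform in the marking, for almost all holding times of a Petri net. The profile used to prove Theorem~\ref{th:robust} is the known invariant density of a switching random walk~\cite{Borovkov,Vysotsky}.

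\section{Dynamics of a net with one priority place}\label{sec:model}

\subsection{General notation}
A \emph{counter} is a nondecreasing right-continuous function from $\R$ to $\R$ that vanishes on $(-\infty,0)$. We write $\one$ for the indicator function of $[0,\infty)$. If $z$ is a nondecreasing function, $dz$ is its Stieltjes measure, and $\supp dz$ is its set of points of increase. A \emph{law} is a probability measure on $(0,\infty)$ with finite mean, and $\delta_a$ is the Dirac mass at $a$. We set $F*z(t)=\int z(t-u)\,F(du)$. The support of $d(F*z)$ is the closure of $\supp F+\supp dz$.

\subsection{The nets and their counter equations}
We work in the class of Petri nets with free choice and priority routing of~\cite{ABG15,ABG17}, with unit valuations. A place $p$ has two output transitions $q_+$ and $q_-$, the first having priority. The tokens of $p$ are called \emph{operators}. An operator consumed by $q_+$ becomes available again in $p$ after a time of law $A$, and an operator consumed by $q_-$ after a time of law $B$.

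Transition $q_+$ has a second upstream place $r_+$, whose tokens are called \emph{requests}. A request consumed by $q_+$ becomes available again in $r_+$ after a time of law $G$. The means of $A$, $B$, $G$ are denoted by $a$, $b$, $g$. The net is \emph{saturated} if $p$ is the only upstream place of $q_-$. Otherwise, $q_-$ has a second upstream place $r_-$, and each firing of $q_+$ makes $\lambda>0$ tokens available in $r_-$, after a time of law $H$.

Let $z_\pm$ count the firings of $q_\pm$, and let $x_p$, $x_\pm$ count the tokens that have become available in $p$, $r_\pm$. Tokens may be split into fractions, so that
\begin{equation}\label{eq:x}
x_p=x_p^0+A*z_++B*z_-\,,\qquad x_+=x_+^0+G*z_+\,,\qquad x_-=x_-^0+\lambda H*z_+\,.
\end{equation}
In a saturated net, we set $x_-=+\infty$ and $\lambda=+\infty$ instead. The initial condition consists of the bounded counters $x_p^0$ and $x_\pm^0$. The limits $N>0$ of $x_p^0$ and $M>0$ of $x_+^0$ are the numbers of operators and of requests. The \emph{standard} initial condition is $x_p^0=N\one$, $x_+^0=M\one$. The quantities of waiting tokens are
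\[
w_p=x_p-z_+-z_-\,,\qquad w_\pm=x_\pm-z_\pm\,.
\]
A \emph{trajectory} is a pair of counters $(z_+,z_-)$ such that
\begin{subequations}\label{eq:dyn}
\begin{gather}
\min(w_p,w_+)=\min(w_p,w_-)=0\,,\label{eq:earliest}\\
dz_-\bigl(\{t: w_+(t)>0\}\bigr)=0\,.\label{eq:priority}
\end{gather}
\end{subequations}
Thus, transitions fire as early as possible, and $q_-$ does not fire while a request is waiting.

Both dynamics of~\cite{ABG17} have this form when the rest of the net consists of conflict places and of transitions with one upstream place.
\begin{asparadesc}
\item[Discrete dynamics.] A place with holding time $\tau$ acts as a convolution by $\delta_\tau$, and a conflict place forms a mixture of laws. The counters are step functions, governed by
\[
z_+(t)=\min\bigl(x_+(t),\,x_p(t)-z_-(t^-)\bigr)\,,\qquad z_-(t)=\min\bigl(x_-(t),\,x_p(t)-z_+(t)\bigr)\,.
\]
The second equation reads $\min(w_p,w_-)=0$. If $w_+(t)>0$, the first one gives $w_p(t)=z_-(t^-)-z_-(t)\le0$, so that $w_p(t)=0$ and $z_-$ does not jump at $t$. This yields~\eqref{eq:dyn}.
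\item[Continuous dynamics.] The same place acts as a convolution by the exponential law of mean $\tau$. When $w_+>0$, the routing rule gives the whole processing flow of $p$ to $q_+$, which is~\eqref{eq:priority}.
\end{asparadesc}

In a saturated net, $w_p=0$ and $w_+=x_+-x_p+z_-$. By Skorokhod's reflection lemma, \eqref{eq:dyn} is then equivalent to
\begin{equation}\label{eq:skorokhod}
z_-(t)=\sup_{s\le t}\bigl(x_p(s)-x_+(s)\bigr)\,,\qquad z_+=x_p-z_-\,.
\end{equation}
These formulas define two counters whenever $x_p$ and $x_+$ are counters. Hence, if the supports of $A$, $B$, $G$ are bounded away from $0$, an induction on time shows that there is exactly one trajectory.

\subsection{Stationary throughputs}
For affine counters with slopes $\rho_\pm$, Equation~\eqref{eq:x} gives, in the long run, $w_+=M-g\rho_+$ and $w_p=N-a\rho_+-b\rho_-$, while $w_-$ has slope $\lambda\rho_+-\rho_-$. The only slopes compatible with~\eqref{eq:dyn} are
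\begin{equation}\label{eq:stationary}
\rho_+^*=\min\Bigl(\frac Mg,\frac Na\Bigr)\,,\qquad \rho_-^*=\min\Bigl(\lambda\rho_+^*,\frac{N-a\rho_+^*}{b}\Bigr)\,.
\end{equation}
We call them the \emph{stationary throughputs}. They involve the laws only through their means, in agreement with the correspondence between discrete and continuous stationary solutions proved in~\cite{ABG17}.

We shall use the following classical bound.

\begin{lemma}\label{lem:renewal}
If a counter $z$ satisfies $z\le M+F*z$, where $F$ is a law of mean $f$, then $\limsup_{t\to\infty}z(t)/t\le M/f$.
\end{lemma}

\begin{proof}
Iterating the inequality $z\le M\one+F*z$ gives $z(t)\le M\sum_{j\ge0}F^{*j}([0,t])$. The sum is equivalent to $t/f$ by the elementary renewal theorem.
\end{proof}

\section{Itineraries and phase locking}\label{sec:locking}

In this section, the net is saturated, $A=\delta_a$, $B=\delta_b$, and $G$ has compact support in $(0,\infty)$. We set $E_\pm=\supp dz_\pm$ and $E=\supp dx_p$, so that $E$ is the set of times at which operators become available. The identities $x_p=z_++z_-$ and~\eqref{eq:x} give
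\begin{equation}\label{eq:E}
E=E_+\cup E_-=\supp dx_p^0\,\cup\,(E_++a)\,\cup\,(E_-+b)\,.
\end{equation}
The priority rule will be used only through the next lemma: between a firing of $q_-$ and a later firing of $q_+$, some request must arrive.

\begin{lemma}\label{lem:between}
If $t\in E_-$, $t'\in E_+$ and $t<t'$, then $[t,t']$ meets $\supp dx_+$.
\end{lemma}

\begin{proof}
Otherwise, $x_+$ is constant on an open interval $J\supset[t,t']$. Since $t\in E_-$, condition~\eqref{eq:priority} provides $s\in J$ with $s<t'$ and $w_+(s)=0$. For every $s'\ge s$ in $J$, we get $z_+(s')\le x_+(s')=x_+(s)=z_+(s)$. Hence $z_+$ is constant near $t'$, a contradiction.
\end{proof}

Suppose that $b$ is a multiple of a step $h$, and that $a$ slightly exceeds another multiple. Among operators who become available at nearly the same time, the first ones take the waiting requests, and are thereby shifted forward modulo $h$. The last ones take non-priority tasks, and are not shifted. The next proposition shows that this keeps the operators together forever, so that a returning request never meets an available operator.

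\begin{proposition}\label{prop:locking}
Let $m,n$ be coprime positive integers, let $h=b/n$, and suppose that $\eps:=a-mh$ is positive. Let $\omega,T_0\ge0$ and $\eta,g_{\max}>0$ be such that
\begin{gather*}
\supp dx_p^0\cup\supp dx_+^0\subset[0,T_0]\,,\qquad \supp dx_p^0\subset h\Z+[-\omega,\omega]\,,\\
\supp G\subset(0,g_{\max}]\,,\qquad \dist(\supp G,h\Z)\ge2\eta\,.
\end{gather*}
Assume that
\begin{equation}\label{eq:condition}
\Omega:=4\omega+\eps\Bigl(n+3+\frac{T_0+g_{\max}}{a}\Bigr)<\eta\,.
\end{equation}
Then,
\begin{equation}\label{eq:separation}
|t-s-u|>\eta\qquad\text{for all } s,t\in E \text{ and } u\in\supp G\,,
\end{equation}
and $\limsup_{t\to\infty}z_+(t)/t\le M/(g+\eta)$.
\end{proposition}

\begin{proof}
An \emph{itinerary} $\gamma$ is an infinite sequence of times that starts at a point $o_\gamma\in\supp dx_p^0$, and in which each step is either a \emph{priority step} $t\to t+a$ with $t\in E_+$, or an \emph{ordinary step} $t\to t+b$ with $t\in E_-$. The types of the steps are part of the data. By~\eqref{eq:E}, every point of $E$ can be traced back to $\supp dx_p^0$ and continued forever, so it lies on an itinerary.

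Let $T_\gamma(0),T_\gamma(1),\dots$ be the successive starting times of the priority steps of $\gamma$, with $T_\gamma(i)=+\infty$ if $\gamma$ has at most $i$ such steps. Let $I_\gamma(t)$ be the number of indices $i$ such that $T_\gamma(i)<t$. Write $o_\gamma=h\nu_\gamma+\psi_\gamma$, with $\nu_\gamma\in\Z$ and $|\psi_\gamma|\le\omega$. Every point $t$ of $\gamma$ satisfies
\begin{equation}\label{eq:phase}
t\in o_\gamma+aI_\gamma(t)+b\Z\subset\psi_\gamma+\eps I_\gamma(t)+h\Z\,.
\end{equation}
Set $K=2\omega/\eps+(T_0+h)/a+n$. Since $h\le a$ and $2\eta\le h/2$, we have
\begin{equation}\label{eq:K}
2\omega+\eps\Bigl(K+1+\frac{g_{\max}+h}{a}\Bigr)\le\Omega<\eta<h\,.
\end{equation}

Consider an ordered pair $(\gamma,\gamma')$ of itineraries. As $m$ is invertible modulo $n$, there is an integer $k\in(K-n,K]$ such that $km\equiv\nu_\gamma-\nu_{\gamma'}\pmod n$. Let $\sigma=\psi_{\gamma'}-\psi_\gamma+k\eps$. The numbers $k$ and $\sigma$ depend on the pair, and they satisfy
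\begin{equation}\label{eq:sigma}
0<\sigma<\eta\,,\qquad ka-\sigma>T_0\,,\qquad o_{\gamma'}+ka-\sigma\in o_\gamma+b\Z\,.
\end{equation}
For $D\in\R$, we introduce two statements.
\begin{itemize}
\item[$(\mathrm P_D)$] For every pair $(\gamma,\gamma')$ and every $i\ge0$, if $T_{\gamma'}(i+k)\le D$, then $T_\gamma(i)\le T_{\gamma'}(i+k)-\sigma$.
\item[$(\mathrm S_D)$] Inequality~\eqref{eq:separation} holds whenever $s\le D$.
\end{itemize}
Both are vacuous for $D<0$. We show that $(\mathrm P_D)\Rightarrow(\mathrm S_D)\Rightarrow(\mathrm P_{D+\eta})$, which proves~\eqref{eq:separation}.

Assume $(\mathrm P_D)$, and let $s\le D$. If $I_{\gamma'}(s)=i+k+1$ with $i\ge0$, then $T_{\gamma'}(i+k)<s$, so $T_\gamma(i)<s$, and $I_\gamma(s)\ge i+1$. Exchanging the roles of the two itineraries, we obtain
\[
|I_\gamma(s)-I_{\gamma'}(s)|\le K\qquad\text{for all }\gamma,\gamma'.
\]
Suppose now that $s,t\in E$ and $u\in\supp G$ satisfy $|t-s-u|\le\eta$. Since $u\ge2\eta$, we have $0\le t-s\le g_{\max}+h$. Take an itinerary $\gamma$ through $t$ and an itinerary $\gamma'$ through $s$. Then $0\le I_\gamma(t)-I_\gamma(s)\le1+(g_{\max}+h)/a$. By~\eqref{eq:phase} and~\eqref{eq:K}, it follows that $\dist(t-s,h\Z)\le\Omega$. Hence $\dist(u,h\Z)\le\Omega+\eta<2\eta$, a contradiction. This proves $(\mathrm S_D)$.

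Assume $(\mathrm S_D)$, and suppose that $(\mathrm P_{D+\eta})$ fails for a pair $(\gamma,\gamma')$. Let $i$ be the smallest index at which it fails, and set $t=T_{\gamma'}(i+k)-\sigma$. Then
\[
t<T_\gamma(i)\,,\qquad t+\sigma\le D+\eta\,,\qquad t+\sigma\in E_+\,.
\]
We have $T_{\gamma'}(i+k)\in o_{\gamma'}+(i+k)a+b\N$, so~\eqref{eq:sigma} gives $t>T_0$ and $t\in o_\gamma+ia+b\Z$. Let $t_0=o_\gamma$ if $i=0$, and $t_0=T_\gamma(i-1)+a$ otherwise. In the first case, $t_0\le T_0<t$. In the second case, the minimality of $i$ gives
\[
t_0\le T_{\gamma'}(i-1+k)-\sigma+a\le t\,.
\]
In both cases $t_0\in o_\gamma+ia+b\Z$, so that $t\in t_0+b\N$. Between $t_0$ and $T_\gamma(i)$, the itinerary $\gamma$ makes only ordinary steps. One of them therefore starts at $t$, and $t\in E_-$.

By Lemma~\ref{lem:between}, the interval $[t,t+\sigma]$ meets $\supp dx_+$, which is contained in $[0,T_0]\cup(E_++\supp G)$. As $t>T_0$, there are $s\in E_+$ and $u\in\supp G$ with $s+u\in[t,t+\sigma]$. Then $s\le D+\eta-u\le D$ and $|t-s-u|\le\sigma<\eta$, which contradicts $(\mathrm S_D)$. This proves $(\mathrm P_{D+\eta})$.

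It remains to bound the throughput. If $t\in E$ and $u\in\supp G$, then $z_+$ is constant on $[t-u-\eta,t-u+\eta]$ by~\eqref{eq:separation}. Since $z_+\le x_+$, we deduce that
\[
z_+(t)\le M+\int z_+(t-u-\eta)\,G(du)\qquad\text{for all }t\in E\,.
\]
This extends to every $t$. Indeed, the right-hand side is nondecreasing, and $z_+(t)$ is either zero or the value of $z_+$ at the last point of $E$ before $t$. We conclude by Lemma~\ref{lem:renewal}.
\end{proof}

\section{Asymptotic throughputs}\label{sec:throughputs}

We now examine in turn the three effects mentioned in the introduction.

\subsection{Generic deterministic holding times}
Consider the discrete dynamics of a saturated net in which the requests return along $d$ routes, of durations $g_1,\dots,g_d$, in proportions $\mu_1,\dots,\mu_d$. Thus,
\begin{equation}\label{eq:finite}
A=\delta_a\,,\qquad B=\delta_b\,,\qquad G=\sum_{l=1}^d\mu_l\delta_{g_l}\,.
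\end{equation}
This covers every acyclic subnet of conflict places between $q_+$ and $r_+$. For $d=1$, the net is just the priority pattern closed by three circuits.

\begin{theorem}\label{th:generic}
Fix $d\ge1$, $T_0\ge0$ and a nonempty finite set $\Sigma\subset[0,T_0]$. There is an open set $\Ocal\subset(0,\infty)^{d+2}$, whose complement has Lebesgue measure zero, with the following property. For every $(a,b,g_1,\dots,g_d)\in\Ocal$, there exists $\eta>0$ such that, for all proportions $\mu_l$ and all initial conditions with $\supp dx_p^0\subset\Sigma$ and $\supp dx_+^0\subset[0,T_0]$, the saturated net~\eqref{eq:finite} satisfies the two statements below.
\begin{enumerate}[(i)]
\item We have $\limsup_{t\to\infty}z_+(t)/t\le M/(g+\eta)$. In particular, if $N/a\ge M/g$, then
\[
\limsup_{t\to\infty}\frac{z_+(t)}t\le\frac{g}{g+\eta}\,\rho_+^*<\rho_+^*\,.
\]
\item The trajectory $(z_+,z_-)$ is unchanged if each $g_l$ is modified by at most $\eta$.
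\end{enumerate}
\end{theorem}

The proof uses two classical results. The Borel--Bernstein theorem~\cite[Theorem~30]{Khinchin} states that, given a positive sequence $(\beta_j)$, the partial quotients $c_j$ of almost every real number satisfy $c_j\ge\beta_j$ infinitely often if $\sum1/\beta_j$ diverges, and finitely often otherwise. Weyl's theorem~\cite[Chapter~1, Theorem~4.1]{KN74} states that, given distinct integers $n_j$, the sequence $(n_j\xi)$ is equidistributed modulo $1$ for almost every real $\xi$.

\begin{proof}
Given coprime positive integers $m,n$, define $h$ and $\eps$ as in Proposition~\ref{prop:locking}, and set
\[
\omega=\max_{s\in\Sigma}\dist(s,h\Z)\,,\qquad 2\eta=\min_l\dist(g_l,h\Z)\,,\qquad g_{\max}=\max_lg_l\,.
\]
Let $\Ocal$ be the set of parameters such that $\eps>0$ and $\Omega<\eta$ for some $(m,n)$. It is open, and (i) follows from Proposition~\ref{prop:locking}.

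For (ii), let $G'$ be the modified law, and let $x_+'=x_+^0+G'*z_+$. By~\eqref{eq:separation}, $x_+'$ and $x_+$ coincide on $E$. The supremum in~\eqref{eq:skorokhod} can be restricted to $s\in E\cup(-\infty,0)$, because $x_p$ is constant on the gaps of $E$ and $x_+$ is nondecreasing. The same holds with $x'_+$ in place of $x_+$. Hence $(z_+,z_-)$ is also the trajectory of the modified net.

We show that $\Ocal$ has full measure, using the coordinates $\alpha=a/b$, $\xi=1/b$ and $g_1,\dots,g_d$. Apply the Borel--Bernstein theorem first with $\beta_j=j^2$, and then with $\beta_j=j$ for odd $j$ and $\beta_j=j^2$ for even $j$. For almost every $\alpha>0$, we obtain $c_j\ge j$ for infinitely many odd $j$. The convergents $m_j/n_j$ of even index satisfy $0<n_j\alpha-m_j<1/(c_{j+1}n_j)$. After extracting a subsequence, we thus have coprime positive integers $m_j,n_j$, with $n_j$ increasing, such that
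\begin{equation}\label{eq:approx}
0<n_j(n_j\alpha-m_j)\longrightarrow0\,.
\end{equation}

Fix such an $\alpha$. Let $\mathbb T$ be the closure of the line $\{(\xi s)_{s\in\Sigma}:\xi\in\R\}$ in the torus $(\R/\Z)^\Sigma$. A character $v\in\Z^\Sigma$ is nontrivial on $\mathbb T$ exactly when $\sum_sv_ss\ne0$. By Weyl's theorem and Weyl's criterion, for almost every $\xi$, the sequence $(n_j\xi s)_{s\in\Sigma}$ is equidistributed in $\mathbb T$. Fix such a $\xi$, and extract a subsequence along which it tends to $0$.

For the same reason, for almost every $(g_1,\dots,g_d)$, the extracted sequence $(n_j\xi g_l)_{1\le l\le d}$ is equidistributed in $(\R/\Z)^d$. It then tends to $(1/2,\dots,1/2)$ along a further subsequence. For $(m,n)=(m_j,n_j)$, we have $1/h=n_j\xi$ and $\eps/h=n_j\alpha-m_j$. Along the last subsequence, $\omega/h\to0$ and $\eta/h\to1/4$, and~\eqref{eq:approx} gives $\Omega/h\to0$. So the parameters belong to $\Ocal$, and Fubini's theorem completes the proof.
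\end{proof}

\begin{remark}
If $d=1$ and the initial counters take integer values, then so do $z_+$ and $z_-$, by~\eqref{eq:skorokhod}. The theorem then concerns an ordinary timed Petri net, without fluid approximation. With $N$ operators, some waiting is to be expected, but it would be of order $1/N$ if the operators were evenly spread in time. The theorem shows that it stays above $\eta$, however large $N$ is. By (ii), a small speed-up of the return of the requests has no effect at all, whereas~\eqref{eq:stationary} identifies this return as the bottleneck.
\end{remark}

\subsection{Distributions with small supports}
Proposition~\ref{prop:locking} allows $G$ to have a density, but it requires deterministic service times. When these are random, the fluctuations accumulate from one task to the next, and might be expected to disperse the operators. The next theorem shows that they need not.

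\begin{theorem}\label{th:robust}
Consider a saturated net with the standard initial condition, with $\theta:=M/N<1$ and $a>b$. Let $T=\theta a+(1-\theta)b$, and suppose that, for some $\Delta>0$,
\[
\supp A\subset[T,T+\Delta]\,,\qquad\supp B\subset[T-\Delta,T]\,,\qquad\supp G\subset(4\Delta,T-4\Delta)\,.
\]
Then $z_+(t)=Mt/T+O(1)$, and the ratio of $M/T$ to $\rho_+^*$ equals $\max(g,\theta a)/T<1$.
\end{theorem}

\begin{proof}
Let $A'$ and $B'$ be the translates of $A$ and $B$ by $-T$. We define an operator on cumulative distribution functions by
\[
\Phi F=A'*\min(F,\theta)+B'*(F-\theta)^+\,.
\]
It preserves the pointwise order and commutes with translations. Following~\cite{Borovkov,Vysotsky}, consider
\[
f_1=\frac{B'*\one-\one}{a-b}\,,\qquad f_2=\frac{\one-A'*\one}{a-b}\,.
\]
These functions are nonnegative. The first is supported by $[-\Delta,0]$ and has integral $(T-b)/(a-b)=\theta$. The second is supported by $[0,\Delta]$ and has integral $1-\theta$. Let $F_*$ be the distribution function of density $f_1+f_2$. Then $\min(F_*,\theta)$ and $(F_*-\theta)^+$ have densities $f_1$ and $f_2$. Since $A'*f_1+B'*f_2=f_1+f_2$, we get $\Phi F_*=F_*$.

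Let $F_j=\Phi^j\one$. The inequalities $F_*(\cdot-\Delta)\le F_j\le F_*(\cdot+\Delta)$ hold for $j=0$, hence for all $j$. Therefore, $F_j$ vanishes on $(-\infty,-2\Delta)$ and equals $1$ on $[2\Delta,\infty)$. We claim that the trajectory is
\[
z_+(t)=N\sum_{j\ge0}\min\bigl(F_j(t-jT),\theta\bigr)\,,\qquad z_-(t)=N\sum_{j\ge0}\bigl(F_j(t-jT)-\theta\bigr)^+\,.
\]
Note that $T>8\Delta$. These functions are counters, and they increase only in the disjoint windows $[jT-2\Delta,jT+2\Delta]$. The relation $F_{j+1}=\Phi F_j$ gives $z_++z_-=N\one+A*z_++B*z_-$, that is, $w_p=0$.

Let $t\ge0$ belong to the window of index $j$. For $u\in\supp G$, we have $(j-1)T+2\Delta<t-u<jT-2\Delta$, so $z_+(t-u)=jM$. Hence $x_+(t)=(j+1)M$ and $w_+(t)=N(\theta-F_j(t-jT))^+$. This is nonnegative, and the part of the window where it is positive has $dz_-$-measure zero. Between two windows, $z_+$ and $z_-$ are constant and $w_+$ is nondecreasing. So~\eqref{eq:dyn} holds, which proves the claim.

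Thus $z_+$ increases by $M$ in each window. The ratio follows from~\eqref{eq:stationary}, and it is less than $1$ because $g<T$ and $\theta a<T$.
\end{proof}

Fix $\theta\in(0,1)$ and $a,b,g$ such that $0<4(a-b)<g<b-4(a-b)$. With $\Delta=a-b$, the hypotheses hold for all laws supported close enough to these three points, including laws with smooth densities. The ratio is arbitrarily small when $\theta$ and $g/b$ are small. For a deterministic example, take the rationally independent times $a=\sqrt{101}$, $b=10$, $g=\sqrt2$, and $N=10M$. There are ten operators per request, yet the priority throughput is less than one seventh of its stationary value.

\subsection{Distributions with wide supports}
An \emph{$\eps$-chain} is a nonempty finite subset of $\R$ whose consecutive points are at distance at most $\eps$. We define $\width(F)\in[0,\infty]$ as the supremum of the numbers $\ell$ such that, for every $\eps>0$, the support of the law $F$ contains an $\eps$-chain of diameter at least $\ell$. The width is at least the length of any interval contained in the support, so it is infinite for exponential and Erlang laws. A purely atomic law can also have infinite width, as we shall see in Section~\ref{sec:center}.

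\begin{theorem}\label{th:wide}
Assume that:
\begin{enumerate}[(a)]
\item $\supp A\cup\supp B$ is not contained in $h\Z$ for any $h>0$;
\item $\width(G)=\infty$, or $\width(G)>\sup\supp B$;
\item the net is saturated, or $\width(H)=\infty$.
\end{enumerate}
Then, for every initial condition, every trajectory satisfies $\lim_{t\to\infty}z_\pm(t)/t=\rho_\pm^*$.
\end{theorem}

\begin{proof}
Let $\varphi=z_+-A*z_+$ and $\chi=z_--B*z_-$ be the quantities of operators busy with each task. They are nonnegative, and
\begin{equation}\label{eq:invariant}
\varphi+\chi+w_p=x_p^0\le N\,.
\end{equation}
Choose $u_0>0$ such that $A$ and $B$ give mass at least $1/2$ to $[u_0,\infty)$. Then $z_\pm(t)-z_\pm(t-u_0)\le2N$, so there is a constant $C$ such that
\begin{equation}\label{eq:increments}
z_\pm(t)-z_\pm(t-u)\le C(1+u)\qquad\text{for all }t\in\R,\ u\ge0\,.
\end{equation}
Let $c=\liminf_{t\to\infty}\varphi(t)$. The main point is to prove that $c\ge a\rho_+^*$. In Steps~1 to~4, we suppose on the contrary that $c<N$ and $gc/a<M$. We call a sequence $(t_j)$ \emph{minimizing} if $t_j\to\infty$ and $\varphi(t_j)\to c$.

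By (b), there is $L\in(0,\width(G))$ such that
\begin{equation}\label{eq:L}
C\int_{(L,\infty)}(1+u)\,B(du)\le\frac{N-c}2\,.
\end{equation}
Indeed, we can take $L$ large if the width is infinite, and $L=\sup\supp B$ otherwise.

\medskip\noindent\emph{Step 1: a minimum principle.}
Let $(t_j)$ be minimizing. If $w_+>0$ on $(t-L,t]$, then $w_p(t)=0$ and $z_-(t)=z_-(t-L)$. By~\eqref{eq:increments} and~\eqref{eq:L}, we get $\chi(t)\le(N-c)/2$, and so $\varphi(t)\ge x_p^0(t)-(N-c)/2$. This bound tends to $(N+c)/2>c$. Hence, for large $j$, $w_+$ has a zero in $(t_j-L,t_j]$.

If $w_+(t_j)=0$, let $s_j=t_j$. Otherwise, by~\eqref{eq:priority}, a zero $s_j$ equal or close enough to the supremum of the zeros in this interval satisfies $z_-(t_j)-z_-(s_j)\le1/j$. Then $\chi(t_j)\le\chi(s_j)+1/j$. As $w_p(t_j)=0$, Equation~\eqref{eq:invariant} gives $\varphi(s_j)\le\varphi(t_j)+1/j$. We have thus found a minimizing sequence of zeros $s_j\in(t_j-L,t_j]$ of $w_+$.

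At a zero $s$ of $w_+$, using $z_+\le x_+$, we obtain
\[
\varphi(s)\ge(x_+-A*x_+)(s)=(x_+^0-A*x_+^0)(s)+G*\varphi(s)\ge G*\varphi(s)\,.
\]
So $\limsup_j\int(\varphi(s_j-u)-c)\,G(du)\le0$. The integral of the negative part tends to $0$ by dominated convergence. Therefore, $\varphi(s_j-\cdot)\to c$ in $L^1(G)$. In particular, for each $u\in\supp G$, there is a sequence $u_j\to u$ such that $(s_j-u_j)$ is minimizing.

\medskip\noindent\emph{Step 2: the minimum spreads.}
Call a finite set $X\subset\R$ \emph{admissible} if there are a sequence $t_j\to\infty$ and, for each $\kappa\in X$, a sequence $\kappa_j\to\kappa$ such that $(t_j+\kappa_j)$ is minimizing. The set $\{0\}$ is admissible. Let $X$ be admissible, and let $S\subset\supp G$ be finite. Applying Step~1 to each $(t_j+\kappa_j)$ and extracting a subsequence, we find points $\kappa'\in[\kappa-L,\kappa]$ such that $X'=\bigcup_{\kappa\in X}(\kappa'-S)$ is admissible.

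Fix $\ell\in(L,\width(G))$ and $0<\eps\le\ell-L$. Take for $S$ an $\eps$-chain of diameter at least $\ell$, and suppose that $X$ is an $\eps$-chain. For consecutive points $\kappa_1,\kappa_2$ of $X$, we have $|\kappa_1'-\kappa_2'|\le L+\eps\le\ell$, so the convex hulls of $\kappa_1'-S$ and $\kappa_2'-S$ intersect. Hence $X'$ is an $\eps$-chain, and its diameter exceeds that of $X$ by at least $\ell-L$. By iteration, there are admissible $\eps$-chains of arbitrarily large diameter, for every small $\eps$.

Consequently, we can choose a new sequence $t_j\to\infty$ with the following property: every $t\in\R$ is the limit of a sequence $(\kappa_j)$ such that $\varphi(t_j+\kappa_j)\to c$.

\medskip\noindent\emph{Step 3: a limit trajectory.}
By~\eqref{eq:increments} and Helly's selection theorem, we may assume that $z_\pm(t_j+\cdot)-z_\pm(t_j)$ converge at every point to nondecreasing functions $Z_\pm$. The laws have finite means, so the convolutions converge pointwise as well. In particular, $w_+(t_j+\cdot)$ and $w_p(t_j+\cdot)$ converge pointwise to
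\[
W_+=M+G*Z_+-Z_+\,,\qquad W_p=N-(Z_+-A*Z_+)-(Z_--B*Z_-)\,.
\]
Call $t$ \emph{regular} if $Z_\pm$, $A*Z_+$, $G*Z_+$ and $B*Z_-$ are continuous at $t$. This excludes countably many points. Recall that if nondecreasing functions $F_j$ converge pointwise to a function $F$ that is continuous at $t$, then $F_j(\kappa_j)\to F(t)$ whenever $\kappa_j\to t$. So Step~2 gives
\begin{equation}\label{eq:flat}
Z_+-A*Z_+=c\qquad\text{at every regular point.}
\end{equation}

The Choquet--Deny theorem~\cite[Section~XI.9]{Feller} states that a bounded continuous solution of $f=A*f$ admits every point of $\supp A$ as a period. By~\eqref{eq:increments} and~\eqref{eq:flat}, it applies to the convolution of $dZ_+$ with any smooth function of compact support. Hence the measure $dZ_+$ is invariant under the closed subgroup $\Gamma\ne\{0\}$ of $\R$ generated by $\supp A$. So $Z_+$ is almost everywhere the sum of a linear function and a periodic function. Averaging~\eqref{eq:flat} over a period shows that the slope is $c/a$. The mean of $W_+$ over a period is then $M-gc/a>0$.

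\medskip\noindent\emph{Step 4: the contradiction.}
Let $U$ be the open set $\R\setminus\supp dZ_-$. We establish three facts.

First, $U$ contains $J+\Gamma$ for some nonempty open interval $J$. Indeed, $W_+$ is positive at a regular point, so there are regular points $s<s'$ with $M+G*Z_+(s)>Z_+(s')$. Let $v\in\Gamma$. A translation by $v$ preserves the continuity points of $Z_+$ and of $G*Z_+$, and at these points it adds the same constant to both functions. So $M+G*Z_+(s+v)>Z_+(s'+v)$. For large $j$, we get $x_+(t_j+s+v)>z_+(t_j+s'+v)$, and thus $w_+>0$ on $t_j+v+J$, where $J=(s,s')$. By~\eqref{eq:priority}, $Z_-$ is constant on $v+J$.

Second, $W_p$ vanishes at every regular point of $U$. This is clear in a saturated net. If $c=0$, then $Z_+$ is constant, so $W_+=M>0$ and $W_p=0$ everywhere by~\eqref{eq:earliest}. In the remaining case, suppose that $W_p(t)>0$ at a regular point $t\in U$. By the same monotonicity argument, $w_p(t_j+\cdot)$ is positive on a fixed neighborhood of $t$ for large $j$, so $w_-(t_j+\cdot)$ vanishes there. In the limit, $Z_--\lambda H*Z_+$ is constant near $t$, and hence so is $H*Z_+$. However, $\supp dZ_+$ is nonempty and periodic, and $\width(H)=\infty$. So $\supp H+\supp dZ_+$ is dense in $\R$, and $H*Z_+$ is strictly increasing, which is absurd.

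Third, $U-\supp B\subset U$. Indeed, by the second fact and~\eqref{eq:flat}, we have $B*Z_-=Z_--(N-c)$ at the regular points of $U$. The monotone function $B*Z_-$ is therefore locally constant on $U$, so that $U$ does not meet $\supp B+\supp dZ_-$.

Now, a nonempty closed subsemigroup of the compact group $\R/\Gamma$ is a subgroup. By (a), the semigroup generated by $-\supp B$ is thus dense in $\R/\Gamma$. The first and third facts then give $U=\R$. So $Z_-$ is constant, and $W_p=N-c>0$ at every regular point, contrary to the second fact. We have proved that $c\ge a\rho_+^*$.

\medskip\noindent\emph{Step 5: the throughputs.}
For a locally bounded measurable function $f$ vanishing on $(-\infty,0)$ and a law $F$, Fubini's theorem gives
\begin{equation}\label{eq:fubini}
\int_0^T(f-F*f)(t)\,dt=\int F(du)\int_{T-u}^Tf(t)\,dt\,.
\end{equation}
With~\eqref{eq:increments} and dominated convergence, this yields $\int_0^T\varphi=az_+(T)+o(T)$ and $\int_0^T\chi=bz_-(T)+o(T)$. Hence $\liminf z_+(T)/T\ge c/a\ge\rho_+^*$. Moreover, by~\eqref{eq:invariant},
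\begin{equation}\label{eq:work}
az_+(T)+bz_-(T)\le NT+o(T)\,,
\end{equation}
with equality in a saturated net. Lemma~\ref{lem:renewal} and~\eqref{eq:work} give $\limsup z_+(T)/T\le\rho_+^*$. Thus $z_+(T)/T\to\rho_+^*$ and $c=a\rho_+^*$, which settles the saturated case. Since the time average of $\varphi$ tends to its lower limit $c$, we also have $\int_0^T|\varphi-c|=o(T)$.

If the net is not saturated, then $x_-(T)/T\to\lambda\rho_+^*$, and~\eqref{eq:work} shows that $\limsup z_-(T)/T\le\rho_-^*$. For the lower bound, set
\[
e_T=\sup_{0\le t\le T}\bigl(\rho_-^*t-x_-(t)\bigr)^+=o(T)\,,\qquad f(t)=\bigl(\rho_-^*t-z_-(t)-e_T\bigr)^+\,.
\]
If $t\in[0,T]$ and $f(t)>0$, then $w_-(t)>0$. So $w_p(t)=0$, and $z_-(t)=B*z_-(t)+x_p^0(t)-\varphi(t)$. As $b\rho_-^*\le N-c$, we obtain
\[
f(t)-B*f(t)\le N-x_p^0(t)+|\varphi(t)-c|\,.
\]
This inequality is trivial if $f(t)=0$. Integrating it over $[0,T]$ and using~\eqref{eq:fubini}, we get $\int_{T-u_0}^Tf=o(T)$. So $f(t)=o(T)$ for some $t\in[T-u_0,T]$, and $z_-(T)\ge z_-(t)\ge\rho_-^*T-o(T)$.
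\end{proof}

\begin{remark}\label{rk:sharp}
The threshold in (b) cannot be lowered. Given $0<\ell<b$, let $G$ be uniform on $[(b-\ell)/2,(b+\ell)/2]$, so that its width is $\ell$. Take $A=\delta_a$ and $B=\delta_b$, with $a/b$ irrational and $0<a-b<(b-\ell)/20$. For the saturated net with the standard initial condition, Proposition~\ref{prop:locking} applies with $m=n=1$, $\omega=T_0=0$, $g_{\max}=b$ and $\eta=(b-\ell)/4$. The priority throughput is then below $\rho_+^*$ whenever $N/a\ge M/g$.

Assumption (a) cannot be dropped either. If $A$ and $B$ are carried by $h\Z$, then, in the saturated net with the standard initial condition, all firings occur in $h\Z$. Lemma~\ref{lem:renewal} then applies with the return times rounded up to multiples of $h$.
\end{remark}

\begin{remark}
Take holding times in $\Ocal$, with $N/a\ge M/g$. Replace each of them by an Erlang law of order $k$ with the same mean, by subdividing the places. This gives a continuous Petri net in the sense of~\cite{ABG17}. By Theorem~\ref{th:wide}, its priority throughput is $\rho_+^*$ for every $k$. By Theorem~\ref{th:generic}, these throughputs do not approach the throughput of the discrete dynamics as $k\to\infty$.
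\end{remark}

\section{Application to an emergency call center}\label{sec:center}

The call center of~\cite{ABG15,ABG17} has $N_1$ operators of level~1 and $N_2$ operators of level~2. Calls are extremely urgent, urgent, or requests for advice, in positive proportions $\pi_\ext$, $\pi_\ur$, $\pi_\adv$. Level~2 serves the first class (transition $q_5$) in priority over the second (transition $q_6$). In the notation of~\cite[Section~3.4]{ABG15}, the number $z_1$ of calls taken at level~1 satisfies
\[
z_1(t)=N_1+z_5(t-\tau_\tr)+\pi_\ur z_1(t-\tau_\ur)+\pi_\adv z_1(t-\tau_\adv)\,.
\]
The calls offered to level~2 are counted by $x_+(t)=\pi_\ext z_1(t-\tau_\ext)$ and $x_-(t)=\pi_\ur z_1(t-\tau_\ur)$. They occupy an operator of level~2 for the times $a=\tau_\tr+\tau'_\ext$ and $b=\tau'_\ur$, respectively.

Solving for $z_1$ gives~\eqref{eq:x}, with $z_+=z_5$, $z_-=z_6$, $M=N_1$, $N=N_2$, $\lambda=\pi_\ur/\pi_\ext$, and
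\[
G=\delta_{\tau_\tr+\tau_\ext}*R\,,\qquad H=\delta_{\tau_\tr+\tau_\ur}*R\,,\qquad R=\pi_\ext\sum_{j\ge0}\bigl(\pi_\ur\delta_{\tau_\ur}+\pi_\adv\delta_{\tau_\adv}\bigr)^{*j}\,.
\]
The probability measure $R$ describes the time that an operator of level~1 spends on other calls between two extremely urgent ones. In particular, $g=\tau_\tr+\tau_\ext+(\pi_\ur\tau_\ur+\pi_\adv\tau_\adv)/\pi_\ext$.

\begin{corollary}\label{cor:center}
If $\tau_\ur/\tau_\adv$ and $(\tau_\tr+\tau'_\ext)/\tau'_\ur$ are irrational, then, for all $N_1,N_2>0$, the discrete (fluid) dynamics of the call center satisfies $z_5(t)/t\to\rho_+^*$ and $z_6(t)/t\to\rho_-^*$. The continuous dynamics has the same limits for all positive holding times.
\end{corollary}

\begin{proof}
We apply Theorem~\ref{th:wide}. In the discrete case, (a) holds because $a/b$ is irrational. The support of $R$ is $\tau_\ur\N+\tau_\adv\N$. For every $\eps>0$, finitely many multiples of $\tau_\ur$ cut the circle $\R/\tau_\adv\Z$ into arcs shorter than $\eps$. So the gaps of this support tend to $0$ at infinity, and $G$ and $H$ have infinite width. In the continuous case, the Dirac masses are replaced by convolutions of exponential laws, and all the supports equal $[0,\infty)$.
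\end{proof}

Hence, a discrepancy between the actual and stationary throughputs of the call center does require an arithmetic relation, namely the rationality of one of these two ratios. The contrast with Theorem~\ref{th:generic} comes from the two circuits of level~1. By repeating them any number of times, the tokens acquire a return law of infinite width, although every holding time is deterministic.

\section{Conclusion}

We showed that incommensurable holding times do not in general give a Petri net with priorities its stationary throughput. For a saturated pool with finitely many return routes and starting instants, and with enough operators, this fails for almost all holding times. Smooth distributions with small supports do not always restore the stationary value. Wide return laws do, provided that the service times do not lie in a common lattice.

Several questions remain open. Theorem~\ref{th:generic} bounds an upper limit, and we computed the exact throughput only in the range of Theorem~\ref{th:robust}. A return subnet with a single circuit has infinitely many routes but zero width, so none of our theorems covers it. Finally, the proof of Proposition~\ref{prop:locking} uses the fact that there are only two service times, and we do not know whether locking remains generic with three priority levels.

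\end{document}
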